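\documentclass[onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Strictness under Uncertainty: A Strict Folk Theorem for Generic Noisy $k\times k$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinning strategies sustain cooperation under perception errors by making the opponent indifferent, and the general folk theorem for private monitoring also rests on indifference. Such equilibria are fragile. In this paper we show that indifference is generically unnecessary. Two players have the same number of actions and receive private signals from a common finite set, at least as large as the action set. The stage game is a prisoner's dilemma or any game that is not additively separable. For generic signal distributions, however noisy, every interior feasible payoff above the pure minmax is approximated by an equilibrium of sufficiently patient players in which every deviation is strictly unprofitable. The strategies are pure, use a periodic clock and bounded memory, and need no communication or public randomization. For the noisy prisoner's dilemma of Hao, Rong and Zhou, with informative signals of full support, we obtain a dichotomy: patient players can cooperate in such an equilibrium if and only if their errors are not independent. In that case an evolutionarily stable strategy earns almost the reward of mutual cooperation.
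\end{abstract}

\maketitle

\section{Introduction}

Repetition allows selfish agents to cooperate, because conduct today can be rewarded tomorrow \cite{MS}. Pinning strategies display this power in its sharpest form: they fix the opponent's payoff whatever he does. They were found by Boerlijst, Nowak and Sigmund \cite{BNS} and belong to the zero-determinant (ZD) strategies of Press and Dyson \cite{PD}. Hao, Rong and Zhou \cite{HRZ} carried ZD strategies over to games with private perception errors, where the range of enforceable payoffs shrinks as the noise grows \cite{HRZ,MMI}. They closed by asking how mutual cooperation can be maintained under noise, and whether ZD strategies can advance the equilibrium theory of private monitoring.

Two pinning strategies form an equilibrium because neither player cares what he does. Exact indifference also drives the belief-free equilibria of Piccione and of Ely and V\"alim\"aki \cite{BF}, their extensions by Matsushima \cite{Ma04} and by H\"orner and Olszewski \cite{HO}, and Sugaya's folk theorem for generic two-player monitoring with sufficiently many signals \cite{Su}. A player must then react to his signals in a finely tuned way, with no incentive to do so. It is unclear whether such behavior survives small payoff shocks \cite{BMM}, and Heller \cite{He} showed that essentially no belief-free equilibrium is evolutionarily stable.

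Strict equilibria meet both objections, but little is known about them. They have been constructed for almost public monitoring \cite{MM}, for players who can communicate \cite{MOP}, and in particular examples \cite{Ex}. On the negative side, Matsushima's argument \cite{Ma91} rules out nontrivial strict equilibria when the signals are conditionally independent. To our knowledge, no strict folk theorem is available for generic private monitoring.

We prove such a theorem. It is stronger than Sugaya's in its solution concept. It is narrower in that it uses the pure minmax, approximates payoffs, gives both players the same numbers of actions and signals, and leaves out additive games other than the prisoner's dilemma. In the model of Ref.~\cite{HRZ} it shows that the correlation between the two players' errors, which does not enter the equations for memory-one ZD strategies, decides whether cooperation can be strict.

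The proof starts from a randomized strategy that pins the opponent's payoff almost exactly. We then replace its coins by monitoring noise, and let each player spell out in his actions the computation that runs his strategy. The opponent spot-checks this computation, including the part that does the spot-checking, and imposes a small fine for each wrong step. Several ingredients have precedents. Two-mode block strategies, and punishers who believe that the opponent has trembled, come from Refs.~\cite{HO,Su}. Scoring the opponent through secret random actions follows Kandori and Obara and Rahman \cite{KR}. Rewarding correlated reports goes back to Cr\'emer and McLean and to peer prediction \cite{CM}, and a machine that carries its own description appears in the work of G\'acs \cite{Ga}.

\section{Noisy Repeated Game}

In rounds $t=0,1,\dots$, players X and Y choose actions $a_t,b_t\in A=\mathbb Z_k$, where $k\ge2$. They receive private signals $y_t,z_t$ from a finite set $\Sigma$, with probability $\pi(y,z|a,b)$. Each knows only his own actions and signals. The expected stage payoffs are $u=(u_X,u_Y)$, and X maximizes $s_X=(1-\delta)\E\sum_t\delta^tu_X(a_t,b_t)$. His pure minmax is $\underline v_X=\min_b\max_au_X(a,b)$. The game is \emph{additive} if $u(a,b)=u'(a)+u''(b)$. Throughout, we describe Y as the observer of X, and everything also applies with the roles exchanged.

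The monitoring is \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] All probabilities $\pi(y,z|a,b)$ are positive.
\item[(R2)] For each $b$, the $k$ marginal distributions $\pi(z|a,b)$ are linearly independent.
\item[(R3)] For some action profile, labeled $(0,0)$, the matrix $\pi(y,z|0,0)$ is invertible.
\item[(R4)] When $b$ is uniformly distributed, each function $\phi$ of $a$ alone or of $y$ alone equals $\E[\tilde\phi(b,z)|a,y]$ for some function $\tilde\phi$.
\end{itemize}
Besides $\tilde\phi$, these conditions supply two more estimators. By (R2), each $\phi(a,b)$ equals $\E[\hat\phi(b,z)|a,b]$ for some $\hat\phi$. By (R3), each $\phi(y)$ equals $\E[\check\phi(z)|y]$ for some $\check\phi$ when both players play $0$.

Regularity holds on an open set of full measure when $|\Sigma|\ge k$. This is clear for (R1)--(R3). Condition (R4) holds if the matrix $\pi(y,z|a,b)$, with rows $(a,y)$ and columns $(b,z)$, is invertible, and its determinant is a nonzero polynomial. Indeed, take $A\subseteq\Sigma$, let $(y,z)=(b,a)$ when $a\ne b$, and let $y=z$ be uniform on $\{a\}\cup(\Sigma\setminus A)$ when $a=b$. Every row and column then has exactly one nonzero entry.

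A pure profile $\sigma$ is \emph{uniformly strict} if there is $\gamma>0$ such that every strategy $\sigma'$ of X, random or not and with any memory, satisfies
\begin{equation}\label{strict}
s_X(\sigma)-s_X(\sigma',\sigma_Y)\ge\gamma\,\E[\delta^{t^*}],
\end{equation}
and likewise for Y. Here $t^*\le\infty$ is the first round in which X departs from $\sigma_X$. Thus each player has a unique best reply, up to histories that he never reaches. The profile remains an equilibrium if the stage payoffs change by less than $\gamma/2$.

\begin{theorem}\label{main}
Let the monitoring be regular, and let the stage game be non-additive or a prisoner's dilemma. Let $v$ be an interior point of the convex hull of $u(A\times A)$ with $v_X>\underline v_X$ and $v_Y>\underline v_Y$. For every neighborhood of $v$ and every $\delta<1$ close enough to $1$, some uniformly strict profile has its payoff in that neighborhood. Each action depends only on a periodic clock and on a bounded number of the player's latest actions and signals. The period and the bound depend on $\delta$.
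\end{theorem}

In the noisy prisoner's dilemma of Ref.~\cite{HRZ}, each signal is a possibly mistaken reading of the opponent's action. Neither player errs with probability $\tau$, a given player alone errs with probability $\varepsilon$, and both err with probability $r$. The errors are independent exactly when $\tau r=\varepsilon^2$. We assume that the expected payoffs satisfy $T_E>R_E>P_E>S_E$.

\begin{theorem}\label{pd}
In the noisy prisoner's dilemma, let $\tau,\varepsilon,r>0$ and $\tau\ne r$.

(i) If $\tau r\ne\varepsilon^2$, then for every open subinterval of $(P_E,R_E)$ and every $\delta<1$ close enough to $1$, some symmetric uniformly strict profile has its payoff in that interval. Its strategy is evolutionarily stable, with one invasion barrier for all mutants that behave differently.

(ii) If $\tau r=\varepsilon^2$, then for every $\delta\in(0,1)$, every uniformly strict profile defects in all rounds.
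\end{theorem}

Part (ii) is Matsushima's observation \cite{Ma91}, included to complete the dichotomy.

We first find a dilemma inside the stage game. Extend $u$ to action sequences of a common length $J$ by averaging. A \emph{frame} for $v$ consists of sequences $f_X^\pm,f_Y^\pm\in A^J$ such that
\begin{equation}\label{frame}
u_X(f,f_Y^+)>v_X>u_X(f,f_Y^-)\quad\text{for both } f=f_X^\pm,
\end{equation}
and likewise for Y.

\begin{lemma}
Under the assumptions of Theorem~\ref{main}, $v$ has a frame.
\end{lemma}

\begin{proof}
Let $V_X\subseteq\mathbb R^2$ be spanned by the changes in $u$ that X can cause unilaterally, and define $V_Y$ likewise. We seek $p\in V_X$ and $p'\in V_Y$ with $|p_X|<-p'_X$ and $|p'_Y|<-p_Y$. In an additive prisoner's dilemma, take the changes from cooperation to defection.

In a non-additive game, some nonzero vector $u(a,b)-u(a',b)-u(a,b')+u(a',b')$ lies in $V_X\cap V_Y$. Since $V_X+V_Y=\mathbb R^2$, one of the two spaces, say $V_X$, is $\mathbb R^2$. Some $p'\in V_Y$ has $p'_X<0$, for otherwise $\underline v_X=\max u_X$. Take $p=(0,-|p'_Y|-1)$.

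Both vectors are nonnegative combinations of unilateral changes, since changes can be reversed. Devote a small share of the places in the sequences to X's changes and a disjoint small share to Y's. Elsewhere let $f^+=f^-$ for both players. As $v$ is interior, these remaining places can be filled so that the four payoff vectors are $v+\alpha(\pm p\pm p')$ with a small $\alpha>0$. The inequalities (\ref{frame}) follow, and they survive rounding the shares to rationals.
\end{proof}

From now on we use only regularity, a frame, and the inequalities $v_X>\underline v_X$ and $v_Y>\underline v_Y$.

\section{Pinning under Uncertainty}\label{routine}

Fix $\eta>0$ so small that these inequalities and (\ref{frame}) hold with margin $4\eta$. Fix $\zeta\in(0,1)$ so small that changing a fraction $\zeta$ of the actions changes an average payoff by at most $\eta$. There are a finite set $\mathcal D$ of mixed actions and $c_0>0$ with the following property. If a mixed action $\alpha$ gives weight at most $1-\zeta/2$ to $a$, then for each $b$ some $\mu\in\mathcal D$ satisfies
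\begin{equation}\label{KL}
\sum_z\pi(z|\alpha,b)\log\frac{\pi(z|\mu,b)}{\pi(z|a,b)}\ge2c_0 .
\end{equation}
This follows by compactness, because (R2) makes the left side positive for $\mu=\alpha$.

Put $L=\lceil\log_2(1/(1-\delta))\rceil$ and
\[
q=L^2,\qquad \ell=L^3,\qquad m=L^4,\qquad n=L^{16}.
\]
Let $N$ be the least multiple of $Jn$ above $(1-\delta)^{-1/2}$, and let $\nu=n/N$. All asymptotics refer to $\delta\to1$ and are uniform over histories and strategies. A quantity is \emph{negligible} if its size is at most $2^{-\Omega(L^7)}$. It stays negligible when multiplied by $2^{O(L^6)}$. We shall use Freedman's inequality \cite{Fr} in the following form: a sum of bounded martingale differences with total conditional variance $O(n)$ exceeds $n^{3/4}$ in size with probability $e^{-\Omega(\sqrt n)}$, which is negligible.

Time is divided into \emph{epochs} of $M$ \emph{cycles}, where $M$ is a large constant. A cycle has $N$ consecutive \emph{play rounds}, and $L^{O(1)}$ other rounds described in the next section. An epoch has $H=O(N)$ rounds, so $1-\delta^H=O(1/N)$. The play rounds form $J$ equal \emph{segments}, each cut into \emph{windows} of $n$ rounds. To play a sequence in $A^J$ means to use its $j$th entry throughout segment $j$. We now describe a randomized routine for Y.

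\emph{Mode.} In each epoch Y has a mode $x=\pm1$, initially $+1$. His \emph{default} actions $\bar b_t$ are those of $f_Y^x$. In mode $-1$, after the first cycle in which the test below fires, the default becomes the action that minmaxes X. We then say that Y is \emph{punishing}. This lasts until the epoch ends.

\emph{Plan.} In each cycle Y makes three independent choices.
\begin{itemize}
\item With probability $1/N$ he plays a \emph{decoy}: he picks a window and a $\mu\in\mathcal D$ uniformly, and uses independent actions with law $\mu$ in that window.
\item Each play round independently becomes a \emph{probe} with probability $\nu$. In a probe he plays a uniformly random action, even during a decoy.
\item Each window is independently \emph{marked} with probability $n^2/N$.
\end{itemize}
The choices are conditioned on giving at most $n^2$ probes and at most $n^2$ marked windows. Probes and decoy rounds are called \emph{overrides}. In the other play rounds he uses the default.

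\emph{Test.} The test fires in a cycle if, for each of the two sequences $f=f_X^\pm$, some marked window $W$ and some $\mu\in\mathcal D$ satisfy
\begin{equation}\label{test}
\sum_{t\in W}\log\frac{\pi(z_t|\mu,b_t)}{\pi(z_t|f_t,b_t)}\ge c_0n .
\end{equation}

\emph{Account.} Y forms an estimate $e_t$ of X's payoff in each round. In a play round, let $\tilde u_t$ be the estimator (R4) of $u_X(\cdot,\bar b_t)$, let $\phi_t(a,b)=u_X(a,b)-u_X(a,\bar b_t)$, and put
\[
e_t=\nu^{-1}\one\{t\text{ is a probe}\}\,\tilde u_t+\one\{t\text{ is an override}\}\,\hat\phi_t .
\]
Among the other rounds of a cycle he afterwards picks one uniformly. There $e_t$ is $\hat u_X$ times the number of those rounds, and elsewhere $e_t=0$. With $t$ counted from the start of the epoch, his account is
\begin{equation}\label{account}
S=\frac{1-\delta}{1-\delta^H}\sum_t\delta^te_t+\kappa\sum_{\rm cycles}\Pi^\#
=\frac1M\sum_{\rm cycles}\mathcal R+o(1),\qquad \mathcal R=\frac1n\sum_{\rm probes}\tilde u_t .
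\end{equation}
The sampled fine $\kappa\Pi^\#=o(1)$ is defined in the next section.

\emph{Allowance.} Y is \emph{excused} in an epoch if one of its cycles contains a decoy, a probe in a marked window, or a segment whose number of probes differs from $n/J$ by more than $n^{3/4}$. This has probability $L^{O(1)}/N$. If he is excused, let $\Delta=C(1+n'/n)$, where $n'$ counts the probes of the epoch and $C$ is a large constant. Otherwise let $\Delta=0$. Then $\Delta$ depends only on Y's plans, and its mean $\bar\Delta$ is $o(1)$.

\emph{Transition.} After the epoch, Y reverses his mode with probability
\[
\frac{1-\delta^H}{2\eta\delta^H}\max(G,0),\qquad G=x(S-v_X)-\eta+\Delta-\bar\Delta .
\]
This probability is $o(1)$. We choose $C$ so that $G\ge0$ whenever Y is excused. Write $G^-=\max(-G,0)$. Averaging the next mode $x'$ over this last lottery gives
\begin{equation}\label{pin}
v_X+\eta x=(1-\delta^H)\left[S+x(\Delta-\bar\Delta)+xG^-\right]+\delta^H\,\E[v_X+\eta x'] .
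\end{equation}
This is the equation of a pinning strategy, written for epochs. The truncation term $xG^-$ can only hurt X in mode $+1$, and we shall show that it is negligible in mode $-1$.

\section{Self-Auditing under Noise}

We now turn the routine into a pure strategy. A cycle consists, in this order, of $2\ell mZ$ \emph{seed rounds}, $Z$ \emph{gate rounds}, the play rounds, and $2mZ$ \emph{draw rounds}. The number $Z=L^{O(1)}$ is fixed below. Sums of actions are taken modulo $k$.

In seed rounds a player plays $0$. Each draw round $t$ owns $\ell$ seed rounds. Its \emph{draw} $d_t$ is the number of these in which the player saw a fixed signal, modulo $k$. In round $t$ he plays $d_t$. Each gate $g$ owns two groups of $m$ draws, and all groups are disjoint. Their sums are the \emph{mask} and the \emph{coin} of $g$.

Each gate has a value $w_g\in A$, its \emph{wire}. In gate round $g$ the player plays $w_g$ minus the mask. So $w_g$ is the sum of $m+1$ of his actions, of which $m$ come at the end of the cycle. There are four kinds of gates.
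\begin{itemize}
\item A \emph{coin gate} outputs its coin. The first $q$ gates are of this kind and form the \emph{index} $j\in A^q$.
\item A \emph{logic gate} outputs a fixed function of at most two earlier wires.
\item A \emph{table gate} outputs a specified digit of $F(j)$, where $F$ is a table common to both players.
\item A \emph{read gate} outputs the digit of the player's previous \emph{record} whose label $i_g$ is spelled by specified earlier wires.
\end{itemize}
The previous record lists his actions and signals in the preceding cycle, coded over $A$, with one extra digit telling whether there was such a cycle. If there was none, the other digits are $0$. Labels are the strings of a fixed length over $A$, at most $N^2$ in number, and unused labels denote $0$.

Designated wires hold the state of the routine, the marked windows, and a padded list $(t_1,\alpha_1),(t_2,\alpha_2),\dots$ of the override rounds and their actions. The list is computed from coin gates by logic gates alone, and no round appears in it twice. These wires determine the actions in the play rounds.

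\subsection{What the opponent can learn}

Let Y follow this rule. Given X's history, the law of Y's signals is proportional to $\prod_t\pi(y_t,z_t|a_t,b_t)$, whatever strategy X uses. We call such products \emph{weights}.

\begin{lemma}\label{hide}
Fix X's actions and signals in a cycle, and weigh Y's signals using only the seed rounds and the elapsed draw rounds.

(a) Before the draw rounds, Y's masks and coins are jointly uniform up to a negligible relative error. Each draw is uniform up to a relative error $2^{-\Omega(\ell)}$, even given one of its seed signals.

(b) At any time, the masks and coins are jointly uniform up to a relative error $2^{-\Omega(m)}$, even given all seed signals of one draw.
\end{lemma}

\begin{proof}
The seed signals are conditionally independent, and by (R1) every value has probability bounded away from zero. So each summand of a draw has nontrivial Fourier coefficients on $\mathbb Z_k$ of size at most a constant $\beta<1$. Those of a draw are at most $\beta^{\ell}$, or $\beta^{\ell-1}$ given one seed signal, and those of a group sum are at most $\beta^{\ell m}$. Fourier inversion and the independence of the $2Z$ groups give (a).

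The draw rounds multiply the weight of each draw by a factor between two positive constants. The draws remain independent, and every value still has probability bounded away from zero. The same argument with $m-1$ summands gives (b).
\end{proof}

Y's gate and play actions depend on his seed signals only through the masks and coins. If the masks were exactly uniform, his gate actions would be jointly uniform and independent of his wires, and the gate rounds would reveal nothing. Therefore, up to the errors in Lemma~\ref{hide}, we may calculate as if Y used true private coins and X saw only the play rounds.

This also holds across an epoch for Y's plans and play signals, given X's history up to any round of that epoch. Indeed, condition on the mode and on Y's history before the epoch, and sum out the masks from the last cycle backward. Y's play actions in the epoch depend on nothing else but his coins and play signals.

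Given the default and the decoy, X's signal raises the probability of a probe only to $O(\nu)$. Hence the cap of $n^2$ probes has a negligible effect within a cycle.

\subsection{The fine}

Y fines X for five kinds of mistakes. To estimate a function of X's actions and signals, he expands it in products of indicators on disjoint sets of rounds, and replaces each indicator by an estimate. For a single round he uses $\tilde\phi$ for a gate action, $\hat\phi$ for any other action, and $\check\phi$ for a seed signal. For the event that a sum over several rounds takes a given value, he uses the convolution of the single-round estimates. This covers X's wires, coins and draws. Let $\Pi_1,\dots,\Pi_5$ be the resulting estimates of the following quantities in one cycle.
\begin{enumerate}
\item The number of seed rounds with $a_t\ne0$.
\item The number of draw rounds with $a_t\ne d_t$.
\item The number of X's \emph{wrong gates}. These are the coin, logic and table gates whose wire is not the prescribed function of its inputs.
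\item The sum over play rounds $t$ of
\[
\one\{a_t\ne\bar a_t\}+\sum_i\one\{t_i=t\}\big(\one\{a_t\ne\alpha_i\}-\one\{a_t\ne\bar a_t\}\big),
\]
where the default $\bar a_t$ and the list are given by X's wires. If no gate is wrong, this counts the play rounds that disagree with his wires.
\item The sum over X's read gates of $\one\{i_g=I\}\,\Phi_I(w_g)$.
\end{enumerate}
In the last item, $I$ is a label formed from Y's coins, and $\Phi_i(w)$ is Y's estimate of the indicator that $w$ differs from digit $i$ of X's previous record. For a digit from a gate or draw round he uses $\tilde\phi$. For a play round he uses $\tilde\phi$ times the indicator that it was one of his probes. For a seed signal he uses $\check\phi$. For all other digits, and throughout the first cycle, the prescribed value is known and $\Phi_i$ is the indicator itself.

Y copies $I$, and the $O(1)$ digits that determine $\Phi_I$, to wires of his current cycle. Every $\Pi_i$ is therefore a function of his actions and signals in that cycle alone.

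Apart from the contribution of the table gates, the $\Pi_i$ expand into $2^{O(L)}$ \emph{terms}. Each term is a coefficient times $O(L)$ factors. A factor is one of the estimated indicators above, or an indicator about one of Y's own wires, and it involves at most $m+1$ rounds. The table gates contribute $\sum_{j\in A^q}\Theta_j$ to $\Pi_3$, where $\Theta_j$ estimates
\[
\one\{\text{X's index is }j\}\times\#\{\text{table wires of X that disagree with }F(j)\}.
\]
Choose $B=2^{O(qm)}=2^{O(L^6)}$, with $B\ge N^2$, that bounds the size of each $\Pi_i$, and of $k^q$ times any term or any $\Theta_j$. Put
\[
\lambda=100B,\qquad\kappa=\lambda^{-5},\qquad
\Pi=\lambda^3\Pi_1+\lambda^2\Pi_2+\lambda\Pi_3+\Pi_4+\Pi_5 .
\]

There are fewer than $k^q$ terms in $\Pi$. Number them by indices $j$, padding with zeros. The entry $F(j)$ describes the $j$th term of each player's fine: its coefficient to $L^8$ digits, and the kind, value and rounds of each factor. In the next cycle, Y uses his new index $j$ to compute
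\[
\Pi^\#=k^q\,(j\text{th term}+\lambda\Theta_j).
\]
Its average over $j$ is $\Pi$, and $\kappa\Pi^\#=o(1)$. To compute $\Theta_j$, he reads the fixed rounds that carried X's index and table wires, and uses his own current table wires for $F(j)$. Thus the table never has to describe itself.

\subsection{Size of the circuit}

In each cycle the circuit recovers its previous state and plan from the record. It reads the overrides, the marked windows and one other round, and performs the test. It computes $\Pi^\#$ and the wires for $\Phi_I$, updates the state, and samples a new plan. In the first cycle it initializes the state instead of updating it.

These tasks need $L^{O(1)}$ reads and $L^{O(1)}$ comparisons and arithmetic operations. Numbers with $L^{O(1)}$ digits make all rounding errors negligible, and the small rounding error in (\ref{test}) does not affect the estimates below. To sample probes or marks, draw their number by comparison with stored thresholds, and then their positions one by one. With $L^{O(1)}$ coins, every plan gets its prescribed probability up to a negligible relative error.

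These size bounds depend on $Z$ only through the length $O(L)$ of a label, and the wiring does not depend on the contents of $F$. So we first fix $Z$ as a sufficiently high power of $L$, then build both circuits, padding with constant gates, and finally fill in $F$. This defines a pure profile $\sigma$. Its actions depend only on the position in the cycle and on the player's current and previous records.

\section{Strictness under Uncertainty}

Y follows $\sigma_Y$ throughout this section. A history of X is \emph{compliant} if he has followed $\sigma_X$ so far. We first control the truncation in Eq.~(\ref{pin}), however unusual X's signals have been.

\begin{lemma}\label{trunc}
Condition on a compliant history $h$, and consider the current epoch or a later one. If X keeps following $\sigma_X$, then $G<0$ has negligible probability. Under any continuation, the event that $x=-1$ and $G<0$ has negligible probability.
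\end{lemma}

\begin{proof}
Consider first a completed cycle at whose end X was compliant. Condition on X's history up to any later point of the epoch. We claim that, with negligible exceptions, either Y is excused or both of the following hold.
\begin{itemize}
\item[(A)] $\mathcal R$ is within $o(1)$ of X's payoff from the two default sequences.
\item[(B)] If X's test fires in this cycle, then Y is punishing after it.
\end{itemize}

For (A), we may assume that the cycle has no decoy and no probe in a marked window. Condition on Y's default, his marks, and his actions and signals in the marked windows. His later defaults do not depend on the other play rounds of the cycle. Apart from the cap, these rounds are therefore conditionally independent, and each is a probe with probability $O(\nu)$. With negligible exceptions, fewer than $n^{3/4}$ probes fall on the at most $n^2+n$ overrides of X. Given the positions of the probes, the $\tilde u_t$ are independent and bounded, with means $u_X(a_t,\bar b_t)$ by (R4). If Y is not excused, each segment has $n/J+O(n^{3/4})$ probes. Freedman's inequality gives (A).

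For (B), suppose that X's test fires and that Y is not punishing after the cycle. Y's default is then $f_Y^+$ or $f_Y^-$. By (\ref{test}), X's signals in some window $W$ favor some $\mu\in\mathcal D$ over this default by a factor $e^{c_0n}$. Consider the outcomes of this kind in which Y is not excused. Unmarking $W$ raises their weight and cannot make Y's test fire. So, at the cost of a factor $2$, assume that $W$ is unmarked. Keep everything outside $W$ fixed, and compare with the outcomes in which Y plays the decoy $\mu$ in $W$. His later defaults are the same, and the cap on probes is not reached. Probes change the log-likelihood of $W$ by only $O(\nu n)=o(1)$. The decoy outcomes thus have at least $e^{c_0n}N^{-3}$ times the weight of the original ones, which proves (B).

Suppose that Y is not excused and that (A) and (B) hold in all these cycles. If $x=+1$, Y never punishes, so X's test never fires. X's default is then $f_X^+$ or $f_X^-$, and $\mathcal R\ge v_X+4\eta-o(1)$. If $x=-1$, then in each cycle either Y is punishing, or his default is $f_Y^-$ while X's is $f_X^+$ or $f_X^-$. In both cases $\mathcal R\le v_X-4\eta+o(1)$. Apply this to X's history at the end of the epoch and average. By Eq.~(\ref{account}), the first assertion follows.

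Now let X behave arbitrarily in a cycle that begins after $h$, and condition on everything before that cycle. By Lemma~\ref{hide}(a) we may treat Y's plan as truly random. The variables $\one\{t\text{ is a probe}\}\tilde u_t-\nu u_X(a_t,\bar b_t)$ are then martingale differences with total variance $O(n)$. So $\mathcal R$ is within $o(1)$ of X's average payoff against Y's default, with negligible exceptions.

Suppose that X differs from $f=f_X^\pm$ in more than a fraction $\zeta$ of the play rounds. Then at least a fraction $\zeta/2$ of the windows contain at least $\zeta n/2$ differences, and all but $O(n^2)$ of these are free of Y's overrides. By (\ref{KL}) and Freedman's inequality, applied to every window and every $\mu$, all such windows satisfy (\ref{test}) with negligible exceptions. The marks are independent of the play, and they miss these windows with probability $e^{-\Omega(n)}$.

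Hence, if $x=-1$, in each cycle after $h$ either $\mathcal R\le v_X-3\eta+o(1)$, or Y's test fires for the first time. The cycles completed before $h$ were treated above. This leaves at most two cycles of the epoch: that of the first firing and that containing $h$. In them $\mathcal R$ is bounded by a constant, unless Y is excused. For a large enough constant $M$ we get $S\le v_X-2\eta$, and so $G\ge0$.
\end{proof}

We next show that the fine detects every departure.

\begin{lemma}\label{fine}
Let $\Pi$ be the fine of a given cycle.

(a) Given a compliant history at its start, if X keeps following $\sigma_X$, then $|\E\Pi|\le2^{-\Omega(\ell)}$.

(b) Given any history at its start, every continuation satisfies
\[
\E\Pi\ge\tfrac12\lambda^3\Pr(\text{a nonzero seed action in this cycle})
-B\,\one\{\text{a nonzero seed action in the previous cycle}\}-2^{-\Omega(\ell)} .
\]

(c) Given a compliant history $h$ within the cycle, any continuation that departs at once raises $\E\Pi$ by at least $N^{-4}$ over $\sigma_X$. In a seed round it raises $\E\Pi$ by at least $\lambda^3/2$.
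\end{lemma}

\begin{proof}
\emph{Seed rounds.} Each coming nonzero seed action adds exactly $1$ to $\E\Pi_1$. Compare a continuation with one that plays $0$ in all seed rounds and coincides with it whenever it does the same. The other parts of $\E\Pi$ differ by at most $4\lambda^2B$ times the probability of a nonzero seed action. Since $4\lambda^2B<\lambda^3/2$, it remains to treat continuations whose seed actions in this cycle are all $0$.

\emph{Draw rounds.} Let $Q_t(\alpha)$ be the estimate of $\one\{d_t\ne\alpha\}$ made from Y's seed signals, where $d_t$ is X's draw. The contribution of round $t$ to $\Pi_2$ has the same mean as
\[
Q_t(d_t)+[Q_t(a_t)-Q_t(d_t)] .
\]
The first summand is fixed once the seed rounds are over, and by (R3) its mean given X's history at that time is zero. When X acts in round $t$, Y has not yet played the draw built from the same seed rounds. By Lemma~\ref{hide}(b), X's belief about those seed signals has changed only by a relative error $2^{-\Omega(m)}$. As $|Q_t|\le2^{O(\ell)}$ and $m=L\ell$, the bracket has conditional mean at least $1/2$ whenever $a_t\ne d_t$.

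Replacing all of X's coming draw actions by the prescribed ones changes the mean of $\lambda\Pi_3+\Pi_4+\Pi_5$ by at most $4\lambda B$ times the probability of a wrong draw. Since $4\lambda B<\lambda^2/4$, this proves (c) in draw rounds. It remains to treat continuations with correct draws.

\emph{Gate and play rounds.} Both players' draw actions are now fixed in advance. We may therefore replace the estimators of the draw rounds by the true indicators. Next we do the same for the estimator of a coming play round in $\Pi_4$. Only the estimators of gate rounds are left. Condition on Y's wires, and on X's history at the end of the gate rounds or just before the play round concerned. No draw has been played by then. By Lemma~\ref{hide}(a), Y's gate actions have a jointly uniform prior, up to a negligible relative error. By (R4), the remaining estimators may also be replaced by the true indicators, with negligible error.

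So $\Pi_3,\Pi_4,\Pi_5$ have the means of the quantities that they estimate. The quantity estimated by $\lambda\Pi_3+\Pi_4$ is zero under compliance. It is at least $\lambda-B$ if a gate is wrong, and otherwise it counts the play rounds that disagree with X's wires. If $h$ lies among the play rounds, then after the first replacement the gate contributions and the past play contributions are the same for all continuations. Hence (c) holds in play rounds.

\emph{Read gates.} Suppose that X's seed actions in the previous cycle were all $0$. We claim that, given his history at the end of that cycle,
\begin{equation}\label{key}
\E\,\Phi_i(w)=p_i\,\one\{w\ne\text{digit }i\text{ of his record}\}\pm2^{-\Omega(\ell)},\qquad 1/N\le p_i\le1 .
\end{equation}
By then Y has not reacted to any signal of that cycle except the seed signals. If the digit belongs to a gate or draw round, Lemma~\ref{hide} shows that the other rounds leave Y's action in it uniform, up to a relative error $2^{-\Omega(\ell)}$. Then (R4) gives (\ref{key}) with $p_i=1$. For a play round the same holds given that it was a probe, and $p_i=\Omega(\nu)$ is the conditional probability of that event. A seed signal affects the other rounds only through its draw, which is nearly uniform whatever that signal is. Then (R3) gives (\ref{key}). For the remaining digits the claim is immediate.

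Up to a negligible error, the current seed and gate rounds leave X's belief about Y's previous record unchanged, and $I$ is uniform and independent of that record. So every false read adds at least $N^{-3}$ to the conditional mean of $\Pi_5$, and true reads add nothing, with total error $2^{-\Omega(\ell)}$. If a previous seed action was nonzero, we use $\Pi_5\ge-B$ instead. Together with the preceding step, this proves (a), (b), and (c) in gate rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a compliant history $h$ in an epoch that starts in round $t_0$. Let $\E$ and $\E'$ denote expectations given $h$, under $\sigma_X$ and under a continuation that departs at once. Sum Eq.~(\ref{pin}) over the current and later epochs $e=0,1,\dots$ with weights $\delta^{eH}$. The mode terms telescope.

By Lemma~\ref{hide}(a), coins whose seed rounds are not over are uniform given the preceding cycles, whatever X does. The following statements therefore hold up to negligible errors.
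\begin{itemize}
\item The current mode, the current $x(\Delta-\bar\Delta)$, and the contributions to $S$ from past rounds and from the fines of past cycles have the same means under $\E$ and $\E'$.
\item In later epochs, $x(\Delta-\bar\Delta)$ has mean zero.
\item From $h$ on, $e_t$ has the mean of $u_X(a_t,b_t)$, because a coming probe is independent of X's information. Also, $\Pi^\#$ has the mean of $\Pi$.
\end{itemize}
Consequently, up to a negligible error, X's loss from departing is given by
\begin{equation}\label{loss}
\frac{(\E-\E')\left[(1-\delta)\sum_t\delta^tu_X\right]}{\delta^{t_0}(1-\delta^H)}
=\sum_{e\ge0}\delta^{eH}(\E'-\E)\Big[\kappa\sum\Pi+xG^-\Big],
\end{equation}
where the inner sum runs over the cycles of epoch $e$ that are not completed at $h$.

Since $|G|\le L^{O(1)}$, Lemma~\ref{trunc} shows that $\E[xG^-]$ is negligible and that $\E'[xG^-]$ is at least minus a negligible quantity. By Lemma~\ref{fine}(c), the current cycle contributes at least $\kappa N^{-4}$. In Lemma~\ref{fine}(b), each term $-B$ is absorbed by half of the term $\lambda^3/2$ of the preceding cycle. The remaining errors from Lemma~\ref{fine}(a) and (b) add up to at most $\kappa2^{-\Omega(\ell)}M/(1-\delta)=o(\kappa N^{-4})$.

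The left side of (\ref{loss}) is thus at least $\kappa N^{-4}/2$. Summing over the histories at which X first departs gives (\ref{strict}) with $\gamma=(1-\delta^H)\kappa N^{-4}/2$. The same holds for Y. Finally, summing Eq.~(\ref{pin}) from the first epoch under $\sigma$ gives $s_X=v_X+\eta+o(1)$, and likewise for Y. Since $\eta$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pd}]
(i) Code actions and signals by $\pm1$, and put $\rho=\tau-r\ne0$. Condition (R1) is assumed, and (R2) holds because $\E[z|a,b]=\rho a$. The determinant in (R3) at mutual cooperation is $\tau r-\varepsilon^2$. If $b$ is uniform, then $y$ is independent of the two errors. Hence $\E[z|a,y]=\rho a$ and $\E[b|a,y]=\rho y$, which gives (R4).

Cooperation and defection form a frame for $(v,v)$ whenever $P_E<v<R_E$, and the minmax is $P_E$. The construction can then be carried out identically for the two players. Write $\sigma$ for their common strategy.

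Let $\sigma'$ be a mutant that behaves differently, so that $D=\E[\delta^{t^*}]>0$ against $\sigma$. Any match involving mutants coincides with a match between residents until some mutant first departs. So $s_X(\sigma,\sigma')$ and $s_X(\sigma',\sigma')$ differ from $s_X(\sigma,\sigma)$ by at most $(T_E-S_E)D$ and $2(T_E-S_E)D$, respectively. If the mutants have frequency $\alpha$, the residents' advantage is at least
\[
\left[(1-\alpha)\gamma-3\alpha(T_E-S_E)\right]D .
\]
This is positive for all $\alpha<\gamma/[\gamma+3(T_E-S_E)]$.

(ii) Suppose that there is a first round in which some player's action depends on his signals. Until then both play fixed sequences, so their signals are independent. That player has two compliant histories that prescribe different actions but give the same belief about the opponent's history. By strictness, each of the two continuations is strictly better than the other, which is absurd. Both players therefore ignore their signals, and the only best reply is to defect in every round.
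\end{proof}

\section{Conclusion and Discussion}

We have shown that pinning strategies lead to a folk theorem for generic private monitoring in which no player is indifferent on the equilibrium path. Neither accurate signals, nor almost public signals, nor communication are needed. In the noisy prisoner's dilemma with informative signals, any correlation between the errors, positive or negative, lets a patient population secure almost the reward of mutual cooperation and resist mutants of arbitrary memory.

The result is one of existence. The cycles have length of order $(1-\delta)^{-1/2}$, and the margin and invasion barrier that we obtain are only $\exp[-O(\log^6(1/(1-\delta)))]$. We do not claim that evolution would find these strategies, and it would be valuable to know how large the margin can be. Our argument also leaves open the case of more than two players, and that of unequal action or signal sets. For independent errors, Theorem~\ref{pd}(ii) excludes uniformly strict cooperation, but it does not exclude evolutionarily stable strategies that randomize.

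\begin{thebibliography}{99}
\bibitem{MS} G. J. Mailath and L. Samuelson, \emph{Repeated Games and Reputations} (Oxford University Press, 2006).
\bibitem{BNS} M. C. Boerlijst, M. A. Nowak, and K. Sigmund, Amer. Math. Monthly {\bf 104}, 303 (1997).
\bibitem{PD} W. H. Press and F. J. Dyson, Proc. Natl. Acad. Sci. U.S.A. {\bf 109}, 10409 (2012).
\bibitem{HRZ} D. Hao, Z. Rong, and T. Zhou, Phys. Rev. E {\bf 91}, 052803 (2015); arXiv:1408.5208.
\bibitem{MMI} A. Mamiya, D. Miyagawa, and G. Ichinose, arXiv:2105.03951 (2021).
\bibitem{BF} M. Piccione, J. Econ. Theory {\bf 102}, 70 (2002); J. C. Ely and J. V\"alim\"aki, J. Econ. Theory {\bf 102}, 84 (2002).
\bibitem{Ma04} H. Matsushima, Econometrica {\bf 72}, 823 (2004).
\bibitem{HO} J. H\"orner and W. Olszewski, Econometrica {\bf 74}, 1499 (2006).
\bibitem{Su} T. Sugaya, Rev. Econ. Stud. {\bf 89}, 2201 (2022).
\bibitem{BMM} V. Bhaskar, G. J. Mailath, and S. Morris, Rev. Econ. Dyn. {\bf 11}, 515 (2008).
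\bibitem{He} Y. Heller, J. Econ. Theory {\bf 168}, 261 (2017).
\bibitem{MM} G. J. Mailath and S. Morris, J. Econ. Theory {\bf 102}, 189 (2002); G. J. Mailath and W. Olszewski, Games Econ. Behav. {\bf 71}, 174 (2011).
\bibitem{MOP} R. McLean, I. Obara, and A. Postlewaite, arXiv:2311.12242 (2023).
\bibitem{Ex} C. Phelan and A. Skrzypacz, Rev. Econ. Stud. {\bf 79}, 1637 (2012); O. Compte and A. Postlewaite, Games Econ. Behav. {\bf 91}, 45 (2015).
\bibitem{Ma91} H. Matsushima, Econ. Lett. {\bf 35}, 253 (1991).
\bibitem{KR} M. Kandori and I. Obara, Econometrica {\bf 74}, 499 (2006); D. Rahman, Amer. Econ. Rev. {\bf 104}, 3737 (2014).
\bibitem{CM} J. Cr\'emer and R. P. McLean, Econometrica {\bf 56}, 1247 (1988); N. Miller, P. Resnick, and R. Zeckhauser, Manage. Sci. {\bf 51}, 1359 (2005).
\bibitem{Ga} P. G\'acs, J. Stat. Phys. {\bf 103}, 45 (2001).
\bibitem{Fr} D. A. Freedman, Ann. Probab. {\bf 3}, 100 (1975).
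\end{thebibliography}

\end{document}
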